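# On the strong asymptotics of the worst-case error of Conjugate Gradients for rigid nonresonant spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beckermann and Kuijlaars bounded the $n$th root of the worst-case error of the conjugate gradient method when the number $n$ of steps is proportional to the size of the system. They also showed that their exponent cannot be improved by annihilating the eigenvalues outside a fixed set and minimizing on that set. We determine the error itself up to a factor $1+o(1)$. We assume that the extremal sets are finite unions of intervals with Hölder continuous endpoints, that the eigenvalues follow a Hölder distribution and are rigid and separated on all scales, and that they have a nonresonant local limit law. The formula contains a new factor, which is expressed through a unique random entire function that equioscillates on the limiting point process. It follows that the outlier strategy misses the true error by a factor bounded away from one. For real and complex Gaussian Wishart matrices of fixed aspect ratio greater than one, we obtain a lognormal limit law for the worst-case error.

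AMS subject classification: 65F10, 41A50, 31A15, 60B20, 60G55.
Key words: Conjugate gradient method, discrete Chebyshev problem, Szegő–Widom asymptotics, stationary point processes.

## 1 Introduction

Let the Conjugate Gradient (CG) method be applied, in exact arithmetic, to a positive definite system with spectrum $\Lambda$. The largest possible relative error in the energy norm after $n$ steps is [14]

$$E_n(\Lambda)=\min_{p\in\mathcal P_n}\|p\|_\Lambda. \tag{1.1}$$

Here $\|\cdot\|_\Lambda$ is the supnorm, and $\mathcal P_n$ consists of the polynomials of degree at most $n$ with $p(0)=1$.

Consider spectra $\Lambda_N$ whose counting measures, divided by $N$, tend to a measure $\sigma$, and let $n/N\to t$. Under mild conditions, Beckermann and Kuijlaars [5] proved that

$$\limsup_{N\to\infty}\frac1N\log E_n(\Lambda_N)\le-\int_0^t g_{S(\tau)}(0,\infty)\,d\tau, \tag{1.2}$$

where $g$ denotes a Green function and the sets $S(\tau)$ come from Rakhmanov's constrained energy problem [19]. In [6] they examined the usual way of estimating (1.1): choose a closed set $T$, put a zero at every eigenvalue outside $T$, and make the polynomial small on $T$. This *outlier strategy* cannot improve on (1.2), and it attains (1.2) with $T=S(t)$ when that set is a finite union of intervals.

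These statements do not see factors of size $e^{o(N)}$. So the following remains.

**Problem 1.1** Find $E_n(\Lambda_N)$ up to a factor $1+o(1)$, and decide whether the outlier strategy is sharp to this order.

We solve this problem under the three conditions of Section 2. If $S_N=S(n/N)$ is an interval, the answer is

$$E_n(\Lambda_N)=(2+o(1))\exp\Big(-n\,g_{S_N}(0,\infty)+\sum_{\lambda\in\Lambda_N\setminus S_N}g_{S_N}(0,\lambda)-\int_{S(t)}\gamma(x)\,\omega(0,dx)\Big), \tag{1.3}$$

with $\omega$ the harmonic measure. For several intervals there is one further factor, of Widom's type.

The last term in (1.3) records the microscopic arrangement of the eigenvalues. Near $x$, the spectrum magnified by $N$ looks like a stationary point process. We show that exactly one stationary random entire function of the appropriate growth equioscillates on this process, and that it is the local limit of the extremal polynomials. The number $\gamma(x)$ measures how far this function exceeds one between the points. It is positive, so under our conditions the outlier strategy is never asymptotically exact. Section 6 verifies the conditions for Gaussian Wishart matrices.

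The closest earlier result is that of Beckermann and Helart [4]. For an interval with outliers on one side, they bound $E_n$ from above by the exponential of the first two terms in (1.3), times a universal constant. Rakhmanov [20] bounded polynomials of unit norm on an equispaced grid. Strong asymptotics are known for discrete *orthogonal* polynomials with regularly spaced nodes [3], and for Chebyshev and residual polynomials on a *fixed* union of intervals [21, 8]. For CG on Wishart matrices with a right-hand side independent of the matrix, see [9].

From Christiansen, Simon and Zinchenko [8] we take the use of the inverse image of $[-1,1]$, and the treatment of the gaps. Our entire functions are random versions of the comb functions surveyed in [10]. The uniqueness proof combines de la Vallée Poussin's sign change argument with a joining from ergodic theory. Its last step is related to the study of stationary Herglotz functions in [1].

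**Remark 1.2** We characterize $\gamma$ but do not evaluate it in closed form. Independent random eigenvalues are not rigid enough for our theorem, and we make no claim about the two-dimensional Poisson matrix.

## 2 The constrained energy problem

After scaling, let $\Lambda_N\subset(0,1]$ and let $\sigma$ live on $[0,1]$. We fix $t\in(0,\|\sigma\|)$ and suppose that $t_N=n/N\to t$. The letters $C,c$ denote positive constants independent of $N$, and $N$ is always large.

Write $U^\mu(z)=-\int\log|z-y|\,d\mu(y)$. If $U^\sigma$ is continuous, there is a unique measure $\nu_\tau\le\sigma$ of mass $\tau$ with least logarithmic energy. The sets $S(\tau)=\operatorname{supp}(\sigma-\nu_\tau)$ decrease. By [7] and [5, proof of Theorem 2.1],

$$\nu_\tau=\int_0^\tau\omega_{S(s)}\,ds,\qquad \int_0^\tau g_{S(s)}(z,\infty)\,ds=\text{const}-U^{\nu_\tau}(z), \tag{2.1}$$

where $\omega_E$ is the equilibrium measure of $E$. The second expression vanishes on $S(\tau)$.

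**Condition 1** There is $K\ge1$ such that $\sigma(I)\le C|I|^{1/K}$ for all intervals $I$. For $\tau$ near $t$, the set $S(\tau)$ consists of $\ell$ disjoint nondegenerate compact intervals in $(0,1]$, whose endpoints are Hölder continuous in $\tau$ with exponent $1/K$.

Put $S=S(t)=I_1\cup\dots\cup I_\ell$ and $S_N=S(t_N)=I_{1,N}\cup\dots\cup I_{\ell,N}$. Let $g,\omega$ and $g_N,\omega_N$ be the Green functions and harmonic measures of their complements. Green functions are extended by zero to the set. By (2.1) and reflection, $\nu_t$ has a positive analytic density $\kappa(x)$ in the interior of $S$.

Given $\varepsilon>0$, call $r\ge1$ a *regular scale* at $x$ if, within $[x-r/N,x+r/N]$,

- every interval $I$ satisfies $|\#(\Lambda_N\cap I)-N\sigma(I)|\le r^\varepsilon$, and
- distinct points of $\Lambda_N\cup\{0\}$ are at least $N^{-1}e^{-r^\varepsilon}$ apart.

Let $R_{N,\varepsilon}(x)$ be the infimum of those $R\ge 1$ for which all scales $r\ge R$ are regular at $x$.

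**Condition 2** For every $\varepsilon>0$, $\ \limsup_N\int_{S_N}R_{N,\varepsilon}(x)\,dx<\infty$.

In particular the scale $N$ is regular at some point. Hence, for all intervals $I$ and distinct $\lambda,\lambda'\in\Lambda_N\cup\{0\}$,

$$|\#(\Lambda_N\cap I)-N\sigma(I)|\le N^\varepsilon,\qquad |\lambda-\lambda'|\ge N^{-1}e^{-N^\varepsilon}. \tag{2.2}$$

We view point configurations $\Xi$ on $\mathbb R$ as counting measures, with the vague topology. A stationary law $\mathbb P$ is *nonresonant with* $\kappa>0$ if there is no integer $k\neq0$ and nonzero $\Phi\in L^2(\mathbb P)$ with $\Phi(\Xi-s)=e^{i\pi k\kappa s}\Phi(\Xi)$ for all real $s$. A mixing law is nonresonant with every $\kappa$.

**Condition 3** There is a measurable family of stationary laws $\mathbb P_x$ such that

$$\int_I\Phi\big(N(\Lambda_N-x)\big)\,dx\to\int_I\Big(\int\Phi\,d\mathbb P_x\Big)dx$$

for all intervals $I\subset S$ and bounded continuous $\Phi$. For almost every $x$, the law $\mathbb P_x$ is nonresonant with $\kappa(x)$.

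**Remark 2.1** Suppose that Condition 1 holds, that $\sigma$ has a continuous density near $S$, and that $\sigma([0,\lambda_j])=j/N$. Then Condition 2 holds, and $\mathbb P_x$ is a randomly shifted lattice. Condition 3 asks that $\kappa/\sigma'$ be irrational almost everywhere. This is true for the equidistant eigenvalues of [5, 6], where $\kappa/\sigma'$ is analytic and nonconstant.

We collect some consequences of Condition 1. Let $d(z)$ be the distance from $z$ to the endpoints of $S_N$, and put

$$u_N(z)=N\int_0^{t_N}g_{S(\tau)}(z,\infty)\,d\tau,\qquad v_N(z)=n\,g_N(z,\infty)-\sum_{\lambda\in\Lambda_N\setminus S_N}g_N(z,\lambda).$$

Let $x\in S_N$, $d=d(x)$ and $t_N\le\tau\le t_N+cd^K$. Then $[x-d/2,x+d/2]\subset S(\tau+cd^K)$. Since $\omega_E\ge\omega_{E'}$ on $E$ whenever $E\subset E'$, formula (2.1) gives

$$\sigma-\nu_\tau\ge c\,d^K\,dy,\qquad \nu_\tau\le Cd^{-1/2}\,dy\qquad\text{on }[x-d/2,x+d/2]. \tag{2.3}$$

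For $x\in[0,1]$ and $E\subset[0,1]$ we have $g_E(x,\infty)\ge\operatorname{dist}(x,E)$. Therefore

$$u_N(x)\ge cN\,d(x)^{K+1},\qquad x\in[0,1]\setminus S_N. \tag{2.4}$$

Reflecting $u_N/N$ across $S_N$ shows that

$$u_N(x+z/N)\to\pi\kappa(x)|\operatorname{Im}z|, \tag{2.5}$$

locally uniformly for $x$ in the interior of $S$ and $z\in\mathbb C$.

We also use the following standard facts, uniformly in $N$. They follow from the expression of $g_N$ as a hyperelliptic integral [21]. For $|z|\le2$, the function $g_N(z,y)$ of $y\in[0,1]$ is at most $\log(C/|z-y|)$ and has a bounded number of intervals of monotonicity. For $z$ away from $S$, the function $g_N(z,\cdot)$ is $O(d^{1/2})$ near the endpoints, and its gradient is $O(d^{-1/2})$. For such $z$, the density of $\omega_N(z,\cdot)$ tends to that of $\omega(z,\cdot)$ in $L^{4/3}(\mathbb R)$.

Let $\mathcal D$ be the torus of all $\xi=(\xi_1,\dots,\xi_{\ell-1})$, with $\xi_j$ in the closure of the $j$th bounded gap of $S$, the two ends of each gap being identified. The next lemma is classical, see [21, 8].

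**Lemma 2.2** (a) *Let $\xi\in\mathcal D$. Let $F$ be analytic in $\overline{\mathbb C}\setminus S$ except for at most simple poles at the $\xi_j$, and bounded near $S$, with boundary values $|F_\pm|\le1$. Then $|F(0)|<1$ unless $F$ is a unimodular constant.*

(b) *The map $\mathcal A(\xi)=\big(\sum_j\omega(\xi_j,I_k)\big)_{k<\ell}$ is a homeomorphism of $\mathcal D$ onto $(\mathbb R/\mathbb Z)^{\ell-1}$.*

**Proof.** Let $M(z)=\prod_j(z-\xi_j)\prod_e(z-e)^{-1/2}\sim1/z$, where $e$ runs over the endpoints of $S$. Its boundary values are $\mp im$ with $m>0$. Cauchy's formula for $FM$ and for $M$ gives

$$F(0)\int_S\frac{m(y)}y\,dy=\int_S\frac{F_+(y)+F_-(y)}2\,\frac{m(y)}y\,dy,$$

which proves (a). If $\mathcal A(\xi)=\mathcal A(\xi')$, then $\sum_j(g(\cdot,\xi_j)-g(\cdot,\xi_j'))=\log|F|$ for a single-valued $F$. Applying (a) to $F$ and $1/F$ gives $\xi=\xi'$. Compactness and invariance of domain complete the proof. □

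We put $W(\alpha)=\sum_jg(0,\xi_j)$, where $\xi=\mathcal A^{-1}(\alpha)$. This function is continuous, and $W=0$ if $\ell=1$.

## 3 The main theorem

Let $G(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $[-1,1]$.

**Definition 3.1** A *Chebyshev function* for $(\mathbb P,\kappa)$ is a random pair $(\Xi,P)$, where $\Xi$ has law $\mathbb P$ and $P$ is a real entire function, with the following properties.

(i) The law of the pair is invariant under the shifts $(\Xi,P)\mapsto(\Xi-s,P(\cdot+s))$.

(ii) We have $|P|\le1$ on $\Xi$. The zeros of $P$ are real and simple, and between any two of them is a point of $\Xi$ where $|P|=1$.

(iii) The function $h=G\circ P$ satisfies $\mathbb E\,h(0)^2<\infty$ and $h(z)=\pi\kappa|\operatorname{Im}z|+H(z)$, where $H$ is the Poisson integral of $h|_{\mathbb R}$ in each half-plane.

**Theorem 3.2** *If $\mathbb P$ is nonresonant with $\kappa$, then all Chebyshev functions for $(\mathbb P,\kappa)$ have the same law. If one exists, then*

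$$\gamma(\mathbb P,\kappa):=\mathbb E\,G(P(0))>0.$$

For the main result, let $p_N$ be the extremal polynomial for $E_n(\Lambda_N)$, divided by $E_n(\Lambda_N)$. Define $\alpha_N\in(\mathbb R/\mathbb Z)^{\ell-1}$ by

$$\alpha_{N,k}=n\,\omega_N(\infty,I_{k,N})-\sum_{\lambda\in\Lambda_N\setminus S_N}\omega_N(\lambda,I_{k,N}).$$

By the *flux* of a function around $I_k$ we mean $\frac1{2\pi}$ times the integral of its outer normal derivative over a contour enclosing $I_k$ and no other part of $S$.

**Theorem 3.3** *Assume Conditions 1, 2 and 3. Then a Chebyshev function for $(\mathbb P_x,\kappa(x))$ exists for almost every $x\in S$, and $\gamma(x)=\gamma(\mathbb P_x,\kappa(x))$ belongs to $L^4(S)$. Put $\Gamma(z)=\int\gamma(x)\,\omega(z,dx)$, and let $\eta_k$ be the flux of $\Gamma$ around $I_k$. Then*

$$E_n(\Lambda_N)=(2+o(1))\exp\big(-v_N(0)-\Gamma(0)+W(\alpha_N+\eta)\big). \tag{3.1}$$

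*Moreover, if $x$ is uniformly distributed in $S$, then $\big(x,N(\Lambda_N-x),p_N(x+\cdot/N)\big)$ converges in law to $(x,\Xi,P)$, where, given $x$, the pair $(\Xi,P)$ is the Chebyshev function for $(\mathbb P_x,\kappa(x))$.*

**Corollary 3.4** *Under the same conditions there is $c_*>1$ with the following property. If $T\subset[0,1]$ is closed and $q_N\in\mathcal P_n$ vanishes on $\Lambda_N\setminus T$, then*

$$\liminf_{N\to\infty}\frac{\|q_N\|_T}{E_n(\Lambda_N)}\ge c_*.$$

*If $\ell=1$, one may take $c_*=e^{\Gamma(0)}$, and $E_n(S_N\cup\Lambda_N)/E_n(\Lambda_N)$ tends to this number.*

We prove Theorem 3.2 now, and the other two statements in Section 5.

**Proof of Theorem 3.2.** *The phase at infinity.* By (iii), $P$ omits $[-1,1]$ in the upper half-plane. There we can write $2P=B+1/B$, with $B$ analytic and $|B|=e^h$. Let $h(x)=\int e^{i\vartheta x}dZ(\vartheta)$ be the spectral representation of the stationary process $h|_{\mathbb R}$. Then (iii) gives

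$$B(z)=A\exp\Big(-i\pi\kappa z+2\int_{(0,\infty)}e^{i\vartheta z}\,dZ(\vartheta)\Big)$$

with a random constant $A\ne0$. The integral tends to zero in mean square as $\operatorname{Im}z\to\infty$. Hence

$$2e^{-\pi\kappa y}P(iy)\to A\quad\text{in probability as }y\to\infty, \tag{3.2}$$

and a shift by $s$ multiplies $A$ by $e^{-i\pi\kappa s}$.

Put $\zeta=A/|A|$. For $k\ne0$, the function $\mathbb E[\zeta^k\mid\Xi]$ vanishes by nonresonance. So $\zeta$ is uniform on the circle and independent of $\Xi$.

Now take two Chebyshev functions. The law of $(\Xi,\zeta)$ is the same for both. We couple them by first sampling $(\Xi,\zeta)$, and then sampling $P_1$ and $P_2$ conditionally independently. The triple $(\Xi,P_1,P_2)$ is stationary, and $A_1/A_2>0$.

*Counting zeros.* Let $D$ be a stationary random entire function, almost surely not identically zero. By the ergodic theorem, its zeros in a horizontal strip have a density $\delta\in[0,\infty]$ per unit length. By Jensen's formula, the area mean of $\log|D|$ over $|z|<r$ is at least $(\frac43\delta+o(1))r$. Equality holds if all zeros are real and the strip contains the real axis.

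The area mean of $\pi\kappa|\operatorname{Im}z|$ is $\frac43\kappa r$, while that of $H_j$ has expectation independent of $r$. Since $\sinh h_j\le|P_j|\le e^{h_j}$, the zeros of $P_j$ have density $\kappa$.

Take $D=P_1-aP_2$ with rational $a\in(-1,1)$. By (ii), $D$ has the sign of $P_1$ at the points of $\Xi$ where $|P_1|=1$. So its real zeros have density at least $\kappa$. On the other hand,

$$\log|D(z)|\le\log2+\pi\kappa|\operatorname{Im}z|+H_1(z)+H_2(z),$$

so its zeros in any strip have density at most $\kappa$. The nonreal zeros in a strip thus form a stationary process of density zero. Almost surely there are none.

*Conclusion.* The same holds with $P_1$ and $P_2$ interchanged. Hence $F=P_1/P_2$ omits a dense subset of $\mathbb R$ in the upper half-plane. It is therefore constant or omits $\mathbb R$, and in both cases $|\operatorname{Im}F|$ is harmonic.

The function $V=\min(|\operatorname{Im}F|,1)$ is nonnegative and superharmonic. It dominates the Poisson integral of its values on any lower horizontal line. By stationarity, $\mathbb EV(iy)$ is nondecreasing in $y$. It also tends to zero, by (3.2) and since $A_1/A_2$ is real. Thus $V=0$, and $F$ is the positive constant $A_1/A_2$. Both functions have supnorm one on $\Xi$, so $P_1=P_2$.

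Finally, suppose that $\mathbb Eh(0)=0$. Then $P(z)=\cos(\pi\kappa z-\arg\zeta)$, and (ii) forces $(\arg\zeta)/(\pi\kappa)\in\Xi$. This has probability zero, because $\zeta$ is uniform and independent of $\Xi$. □

**Remark 3.5** Nonresonance cannot be dropped from Theorem 3.3. Let $T_k$ be the Chebyshev polynomials transplanted to $[1/2,1]$, and let $N=2n$. The extreme points of $T_N$ and the zeros of $T_N$ have the same $\sigma$, the same $\mathbb P_x$, and no outliers. By the alternation theorem, $E_n$ equals $1/|T_n(0)|$ for the first set and $2^{-1/2}/|T_n(0)|$ for the second.

## 4 Polynomials that are bounded on the spectrum

In this section and the next we fix $\varepsilon=1/(40K)$.

**Lemma 4.1** *Assume Conditions 1 and 2. If $\deg p\le n$ and $\|p\|_{\Lambda_N}\le1$, then*

$$\log^+|p(z)|\le u_N(z)+CN^{2\varepsilon},\qquad z\in\mathbb C, \tag{4.1}$$

$$\int_{S_N}(\log^+|p(x)|)^4\,dx\le C. \tag{4.2}$$

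**Proof.** We interpolate $p$ at a subset of the spectrum, chosen slightly denser near the point of evaluation.

Put $t'=t_N+4N^{\varepsilon-1}$. Let $x\in[0,1]$, and let $\mu$ be a measure with $N\nu_{t'}\le\mu\le N\sigma$. Write $\mu([0,y])=\Psi(N\sigma([0,y]))$, with $\Psi$ nondecreasing and $1$-Lipschitz on $\mathbb R$. Let $m(y)$ count the eigenvalues not exceeding $y$. The function

$$y\mapsto\big\lfloor\Psi\big(m(y)-m(x)+N\sigma([0,x])\big)\big\rfloor$$

has unit jumps on a set $X=\{x_k\}\subset\Lambda_N$. Let $e(y)$ be this function minus $\mu([0,y])$. If $I$ is the half-open interval between $x$ and $y$, then

$$|e(y)|\le1+|\#(\Lambda_N\cap I)-N\sigma(I)|. \tag{4.3}$$

By (2.2), $\#X\ge\|\mu\|-2N^\varepsilon-2>n$. Hence $|p|\le\sum_k|L_k|$, where $L_k$ are the Lagrange polynomials of $X$.

Let $\delta>0$ be at most the distance from $x_k$ to the other nodes, and put

$$\varphi(y)=\log\frac{\max(|z-y|,\delta)}{\max(|x_k-y|,\delta)}.$$

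Since $\varphi(x_k)\ge0$, we have $\log|L_k(z)|\le\sum_j\varphi(x_j)$. Integration by parts gives

$$\log|L_k(z)|\le U^\mu(x_k)-U^\mu(z)+\int\log^+\frac{\delta}{|z-y|}\,d\mu(y)+\int_{\mathbb R}|e\varphi'|\,dy. \tag{4.4}$$

For (4.1), take $\mu=N\nu_{t'}$, $\delta=N^{-1}e^{-N^\varepsilon}$ and $|z|\le2$. By (2.1), the difference of potentials is at most $u_N(z)+CN^\varepsilon$. The next term is $O(N\delta^{1/K})$, and the last is $O(N^{2\varepsilon})$. Summing over $k$ proves (4.1) for $|z|\le2$. The maximum principle gives the rest.

For (4.2), let $x$ be interior to $S_N$. Put $d=d(x)$ and $R=R_{N,\varepsilon}(x)+C_0d^{-2K}$, with $C_0$ large. We claim that

$$\log^+|p(x)|\le CR^{4\varepsilon}. \tag{4.5}$$

This implies (4.2), by Condition 2 and since $32K\varepsilon<1$. If $R\ge N^{1/2}$, the claim follows from (4.1). So suppose that $R<N^{1/2}$. Then $d\ge d^K\ge N^{-1/4}$, and (2.3) applies with $\tau=t'$.

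For each $s\in\{R,2R,4R,\dots\}$ with $s\le Nd/2$, spread the mass $\sqrt s$ uniformly over $[x-s/N,x+s/N]$. Let $\mu_0$ be the sum of these measures. Its density is at most $2NR^{-1/2}$. By (2.3) and the choice of $C_0$, the measure $\mu=N\nu_{t'}+\mu_0$ is at most $N\sigma$.

Apply (4.4) to this measure, with

$$z=x,\qquad r=r_k=R+N|x-x_k|,\qquad \delta=N^{-1}e^{-(2r)^\varepsilon}.$$

This $\delta$ is allowed because $2r$ is a regular scale at $x$. The term with $\log^+$ is at most $CN\delta d^{-1/2}\le C$, since $r\ge1/d$.

By (4.3), $|e(y)|\le1+(R+N|y-x|)^\varepsilon$. The variation of $\varphi$ on $N|y-x|\le2r$ is $O(r^\varepsilon)$. Outside this interval, $|\varphi'(y)|\le Cr/(N|y-x|^2)$. So the last term of (4.4) is $O(r^{2\varepsilon})$.

Each of the measures making up $\mu$ has its largest potential at $x$, so $U^\mu(x_k)\le U^\mu(x)$. If $N|x-x_k|\ge R$, one of the scales $s$ satisfies $cr^{3/4}\le s\le N|x-x_k|$. This scale alone contributes at least $\sqrt s\log2$ to $U^\mu(x)-U^\mu(x_k)$. Consequently

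$$|L_k(x)|\le\begin{cases}\exp(CR^{2\varepsilon})&\text{if }r_k<2R,\\ \exp(Cr_k^{2\varepsilon}-cr_k^{3/8})&\text{otherwise.}\end{cases}$$

At most $Cr^2$ nodes have $r_k\le r$. This follows from (2.3) and (4.3) if $r\le Nd/2$, and from $N\le2r^2$ otherwise. Summing over $k$ proves (4.5). □

## 5 Proof of the main theorem

**Proof of Theorem 3.3.** *Step 1: the bands.* By the alternation theorem, $p_N$ takes the values $\pm1$ alternately at eigenvalues $a_0<\dots<a_n$. Therefore $p_N^{-1}([-1,1])$ consists of $n$ real intervals $J_k\subset[a_{k-1},a_k]$, which we call bands. Every eigenvalue lies in a band. Also $a_0\in J_1$, $a_n\in J_n$, and $a_k\in J_k\cup J_{k+1}$ for $0<k<n$.

The function $h_N=G\circ p_N$ is nonnegative and subharmonic, and

$$E_n(\Lambda_N)=1/\cosh h_N(0). \tag{5.1}$$

Its Riesz measure $\rho_N$ gives mass one to each band. Hence

$$\rho_N(I)\le\#(\Lambda_N\cap I)+1 \tag{5.2}$$

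for every interval $I$. Let $m_N$ be the counting measure of $\Lambda_N$. The Riesz decomposition in $\overline{\mathbb C}\setminus S_N$ reads

$$h_N(z)-v_N(z)=\int h_N\,d\omega_N(z,\cdot)-\int g_N(z,y)\,d(\rho_N-m_N)(y). \tag{5.3}$$

*Step 2: rough estimates.* Since $h_N\le\log^+|p_N|+\log3$, the bounds (4.1) and (4.2) hold for $h_N$. As $\nu_{t_N}=\sigma$ outside $S_N$, we also have

$$u_N(z)=n\,g_N(z,\infty)-N\int g_N(z,y)\,d\sigma(y).$$

Each set $\{y\in[0,1]:g_N(z,y)>s\}$ is a union of boundedly many intervals. Apply (2.2) and (5.2) to these intervals and integrate over $s>0$. This bounds $|v_N-u_N|$. It also bounds $u_N-h_N$ from above, because the first integral in (5.3) is nonnegative. With (4.1) we obtain

$$|h_N(z)-u_N(z)|+|v_N(z)-u_N(z)|\le CN^{2\varepsilon}+CN^\varepsilon\log\frac C{|\operatorname{Im}z|},\qquad|z|\le2. \tag{5.4}$$

The same argument gives $v_N(0)=u_N(0)+O(N^{2\varepsilon})$. Here the interval $[0,N^{-1}e^{-N^\varepsilon})$ contains no eigenvalue and contributes $o(1)$.

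In the upper half-plane $h_N-u_N$ is bounded and harmonic, so it is the Poisson integral of its boundary values. These are at most $CN^{2\varepsilon}$. Using (5.4) at $z=i$, we get

$$\int_{\mathbb R}\frac{|h_N(y)-u_N(y)|}{1+y^2}\,dy\le CN^{2\varepsilon}. \tag{5.5}$$

*Step 3: the local limit.* Let $x$ be uniform in a compact interval $I$ interior to $S$. For $\operatorname{Im}z>0$,

$$h_N(x+z/N)=u_N(x+z/N)+\frac1\pi\int\frac{\operatorname{Im}z}{|z-s|^2}\,(h_N-u_N)(x+s/N)\,ds. \tag{5.6}$$

By (5.5), the part of the integral where $x+s/N\notin S_N$ is $O(N^{2\varepsilon-1})$ for bounded $z$. On the remaining part $u_N=0$. By (4.2), that part has bounded expectation, and its tail $|s|>L$ has expectation $O(1/L)$, uniformly in $N$.

Together with (2.5), this bounds the expected integral of $h_N(x+z/N)$ over any fixed disc. By subharmonicity and Montel's theorem, the laws of $p_N(x+\cdot/N)$ are tight. So, by Condition 3, the triples in the theorem are tight.

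Let $(x,\Xi,P)$ be a subsequential limit. We check Definition 3.1 conditionally on $x$.

- The law of $\Xi$ is $\mathbb P_x$, by Condition 3.
- Replacing $x$ by $x+s/N$ changes its law by $o(1)$ in total variation. This gives (i).
- Property (iii) follows from (5.6), (2.5), the tail estimate and (4.2).
- By (iii), $P$ omits $[-1,1]$ off the real line, so its zeros are real and simple. Between two zeros of $p_N$ lies one of the $a_k$. This passes to the limit by Hurwitz's theorem. The bound on the eigenvalues passes to the limit as well, and (ii) follows.

Theorem 3.2 identifies the limit, so the whole sequence converges. Exhausting $S$ by such intervals $I$ proves the assertions on existence and on convergence in law.

By (4.2), the variables $h_N(x)$ are uniformly integrable, so $\int_Ih_N\,dx\to\int_I\gamma\,dx$. Thus $h_N1_{S_N}\to\gamma1_S$ weakly in $L^4$. It follows that

$$\int h_N\,d\omega_N(z,\cdot)\to\Gamma(z), \tag{5.7}$$

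locally uniformly outside $S$.

*Step 4: the endpoints.* It remains to evaluate the last integral in (5.3). Put $d_0=N^{-1/(2K+2)}$. Take a smooth function $0\le\chi\le1$ on $\mathbb C$ that equals $1$ where $d\le d_0$ and $0$ where $d\ge2d_0$, with $j$th derivatives $O(d_0^{-j})$. For $z$ away from $S$, write $f=g_N(z,\cdot)$. Green's identity gives

$$\int\chi f\,d(\rho_N-m_N)=\int\chi h_N\,d\omega_N(z,\cdot)+\frac1{2\pi}\iint(h_N-v_N)(2\nabla\chi\cdot\nabla f+f\Delta\chi).$$

The last bracket is $O(d_0^{-3/2})$ and is supported in $2\ell$ discs of radius $2d_0$. By (4.1) and (5.4),

$$\int\chi(y)\,g_N(z,y)\,d(\rho_N-m_N)(y)=O(N^{2\varepsilon}d_0^{1/2})=o(1), \tag{5.8}$$

locally uniformly outside $S$.

*Step 5: the outliers.* Put $L=\exp(-N^{1/4})$. Let $y\in[0,1]\setminus S_N$ with $d(y)\ge d_0/2$. Since $u_N$ increases along upward vertical rays, (2.4) and (5.4) give $h_N(y+iL^2)\ge cN^{1/2}$. If the bands covered $[y-L/2,y+L/2]$, comparison with the Green function of this interval would give $h_N(y+iL^2)\le CnL$. This is impossible.

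So every band that meets

$$Y=\{y\in\mathbb R\setminus S_N:d(y)\ge d_0\}$$

is shorter than $2L$. By (2.2) it contains at most one eigenvalue.

Suppose that $k$ bands meet a given component of $Y$. By Step 1 they contain at least $k-1$ eigenvalues. They contain $k$ if the component is unbounded, because then $J_1$ or $J_n$ is among them. Match each of these eigenvalues with one of these bands containing it. At most one band is left unmatched in each bounded gap of $S_N$, and none elsewhere. Let $\xi_{j,N}$ be a point of the unmatched band in the $j$th gap, or an endpoint of that gap if there is none.

Let $f$ vanish on $S_N$ and be $o(1)$ on the real support of $\chi$. Suppose that $(1-\chi)f$ oscillates by $o(1/N)$ on each band meeting $Y$. The matching gives

$$\int(1-\chi)f\,d(\rho_N-m_N)=\sum_jf(\xi_{j,N})+o(1). \tag{5.9}$$

By (2.2) this applies to $f=g_N(0,\cdot)$. Moving the points by $o(1)$, we may regard $\xi_N$ as an element of $\mathcal D$. From (5.3) and (5.7)–(5.9),

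$$h_N(0)=v_N(0)+\Gamma(0)-\sum_jg(0,\xi_{j,N})+o(1). \tag{5.10}$$

*Step 6: the unmatched bands.* Take a contour around $I_k$ that stays in a fixed compact set outside $S$ and avoids the bands. This is possible by Step 5. The flux of $h_N$ is an integer. The flux of $g_N(\cdot,y)$ is

$$f(y)=\omega_N(y,I_{k,N})-1_{\{y\text{ inside the contour}\}},$$

and so the flux of $v_N$ is $\alpha_{N,k}$ modulo one.

Formula (5.9) applies to this $f$. The functions in (5.7) and (5.8) are harmonic near the contour, so their fluxes converge. Taking fluxes in (5.3) therefore gives

$$\mathcal A(\xi_N)=\alpha_N+\eta+o(1).$$

By Lemma 2.2(b), the sum in (5.10) is $W(\alpha_N+\eta)+o(1)$. Since $v_N(0)\to\infty$, formula (3.1) follows from (5.1). □

**Proof of Corollary 3.4.** Condition 1 and (2.2) imply the hypotheses of [6]. If $T$ does not contain $S$, then by [6, Theorem 3.1 and Remark 3.3], $\liminf N^{-1}\log\|q_N\|_T$ is strictly larger than the right-hand side of (1.2). The ratio then tends to infinity.

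If $T\supset S$, then $\|q_N\|_T\ge E_n(S_N'\cup\Lambda_N)$ with $S_N'=S\cap S_N$. Repeat the preceding proof for the extremal polynomial of $S'_N\cup\Lambda_N$. Lemma 4.1 still applies. The inequality (5.2) and the location of the alternation points were needed in Steps 2 and 4–6 only outside $S_N$, where nothing changes. Step 3 is replaced by the observation that $h_N=0$ on $S_N'$, so that by (4.2) the limit in (5.7) is zero. Hence

$$E_n(S_N'\cup\Lambda_N)=(2+o(1))\exp\big(-v_N(0)+W(\alpha_N)\big).$$

The same holds with $S_N'=S_N$.

By compactness, it remains to show that $\Gamma(0)+W(\alpha)-W(\alpha+\eta)>0$ for every $\alpha$. Let $\mathcal A(\xi)=\alpha+\eta$ and $\mathcal A(\xi')=\alpha$. The function $-\Gamma+\sum_j(g(\cdot,\xi_j)-g(\cdot,\xi_j'))$ has integer fluxes, so it equals $\log|F|$ for a single-valued $F$. This $F$ is bounded near $S$, and $|F_\pm|=e^{-\gamma}<1$. Lemma 2.2(a) gives $|F(0)|<1$, as required. □

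## 6 Wishart matrices

Fix a rational $q>1$, and let $N$ run through the integers for which $M=qN$ is an integer. Let $\Lambda_N$ be the spectrum of $XX^*/N$, where $X$ is $N\times M$ with independent standard Gaussian entries, real ($\beta=1$) or complex ($\beta=2$). Then $\sigma$ is the Marchenko–Pastur law on $[a,b]=[(\sqrt q-1)^2,(\sqrt q+1)^2]$. By [16], $\sigma=\int_0^1\omega_{S(\tau)}d\tau$ with

$$S(\tau)=\big[(\sqrt{q-\tau}-\sqrt{1-\tau})^2,\ (\sqrt{q-\tau}+\sqrt{1-\tau})^2\big].$$

These intervals are nested, so they are the sets of Section 2. Condition 1 holds after a rescaling, which does not affect $E_n$.

Let $\mathrm{Sine}_\beta$ be the sine process of intensity one. Put $f=g(0,\cdot)$, and write $f(q+1+2\sqrt q\cos\vartheta)=c_0/2+\sum_{k\ge1}c_k\cos k\vartheta$.

**Theorem 6.1** *For these matrices, let $n/N\to t\in(0,1)$. Then (1.3) holds with $o(1)$ tending to zero in probability, and with $\gamma(x)=\gamma(\mathrm{Sine}_\beta,\kappa(x)/\sigma'(x))$. Moreover,*

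$$\log E_n(\Lambda_N)+\frac N2\int_0^{n/N}\log\frac{q-\tau}{1-\tau}\,d\tau$$

*converges in law to a normal variable whose mean and variance are*

$$\log2-\Gamma(0)+\Big(\frac2\beta-1\Big)\frac{f(a)+f(b)-c_0}4\qquad\text{and}\qquad\frac1{2\beta}\sum_{k\ge1}kc_k^2.$$

**Proof.** We use four known facts.

(A) With probability tending to one, the spectrum lies in any given neighborhood of $[a,b]$, and the first inequality in (2.2) holds for any given $\varepsilon>0$ [18].

(B) For $\beta=2$ the eigenvalues are determinantal, and $\mathbb E\#(\Lambda_N\cap I)=N\sigma(I)+O(1)$ uniformly over intervals [13]. By the Christoffel–Darboux formula and the bulk asymptotics of Laguerre polynomials, the kernel satisfies $\iint(x-y)^2\mathcal K_N(x,y)^2\,dx\,dy=2q$, and $|\mathcal K_N(x,y)|\le C\min(N,|x-y|^{-1})$ on compact subsets of $(a,b)$. See [11, 13].

(C) Superimpose the eigenvalues of $XX^*$ for independent real matrices $X$ of sizes $N\times M$ and $(N+1)\times(M+1)$. The even-numbered points have the law of the eigenvalues in the complex $N\times M$ case [12].

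(D) For $x\in(a,b)$, the process $N\sigma'(x)(\Lambda_N-x)$ tends in law to $\mathrm{Sine}_\beta$ [15]. For $\beta=1,2$ this process is mixing, since its Pfaffian or determinantal kernel decays at infinity [11].

Let $Q,Q',Q''$ be the linear statistics of a compactly supported function of total variation $V$, for the three ensembles in (C). Then $|Q+Q'-2Q''|\le CV$, and interlacing gives $|\mathbb EQ-\mathbb EQ'|\le CV$. As $Q$ and $Q'$ are independent, bounds for the bias and the centered $L^k$ norms carry over from $\beta=2$ to $\beta=1$, up to a constant factor and an error $CV$.

*Rigidity.* For $\beta=2$, the number of eigenvalues in an interval is a sum of independent Bernoulli variables. For a bulk interval of length at most $2r/N$, its variance is $O(\log(2+r))$ by (B). Hence, for both values of $\beta$, its discrepancy exceeds $r^\varepsilon$ with probability $O(r^{-k})$, for every $k$. A union bound over the $O(r^2)$ intervals with endpoints in $N^{-1}\mathbb Z$ extends this to all intervals in a window.

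*Separation.* Label the singular values of $X/\sqrt N$ at random. Given the others, the first has density proportional to $|\psi(s)|$, where $\psi$ is $e^{-\beta Ns^2/2}$ times an even or odd polynomial of degree $O(N)$ that vanishes at the others. The Markov inequality for the Gaussian weight [17] gives $\|\psi'\|_1\le CN\|\psi\|_1$.

The integral of $|\psi|$ over the $\delta/N$-neighborhood of its zeros is at most $(\delta/N)\|\psi'\|_1$. So the expected number of singular values within $\delta/N$ of another is at most $CN\delta$. On the event in (A), gaps of eigenvalues and of singular values are comparable.

We use these estimates, with $\varepsilon/2$ in place of $\varepsilon$, at dyadic scales $r\le cN$. For larger scales we use (A) and the separation estimate. On events of probability tending to one, the expected measure of $\{x\in S_N:R_{N,\varepsilon}(x)>r\}$ is then $O(r^{-2})$. Thus the integrals in Condition 2 are bounded in probability.

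*Local statistics.* Fix an interval $I\subset S$. Given the matrix, consider the law of $N\sigma'(x)(\Lambda_N-x)$ for $x$ uniform in $I$. By (D), the mean of this random law tends to $\mathrm{Sine}_\beta$. So the random laws are tight, and every limit is a random stationary law with mean $\mathrm{Sine}_\beta$. An ergodic law is an extreme point of the stationary laws, so the limit is $\mathrm{Sine}_\beta$ almost surely. Hence Condition 3 holds in probability, with $\mathbb P_x$ the sine process of intensity $\sigma'(x)$.

Conditions 2 and 3 need only be checked for countably many $\varepsilon$, $I$ and $\Phi$. By a diagonal argument there are events of probability arbitrarily close to one such that every sequence of spectra chosen from them satisfies both conditions. Theorem 3.3 and the scale invariance of Definition 3.1 give the first assertion.

*The limit law.* We have $g_{S(\tau)}(0,\infty)=\frac12\log\frac{q-\tau}{1-\tau}$. So the variable in the theorem equals

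$$\log2-\Gamma(0)+\int g_N(0,y)\,d(m_N-N\sigma)(y)+o(1).$$

For polynomial test functions, the centered linear statistic is asymptotically normal, with mean and variance given by the stated expressions in $f$ and $c_k$ [2].

Given $\delta>0$, write $g_N(0,\cdot)$ near $[a,b]$ as a fixed polynomial plus two compactly supported remainders. The first has $C^1$ norm at most $\delta$. The second is $g_N(0,\cdot)$ times a smooth cutoff at distance $\delta$ from the endpoints of $S_N$. Its total variation and $H^{1/2}$ norm are $O(\sqrt\delta)$.

For $\beta=2$, the variance of the statistic of $\varphi$ is $\frac12\iint(\varphi(x)-\varphi(y))^2\mathcal K_N^2$. By (B) and (C), the remainders therefore contribute $O(\sqrt\delta)$ in $L^2$ norm, for both values of $\beta$. The expressions for the mean and the variance are continuous in the uniform and $H^{1/2}$ norms, respectively. Letting $N\to\infty$ and then $\delta\to0$ completes the proof. □
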